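# When Dynamic Preferences Can Be Made Static under Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Brewka's prioritized well-founded semantics a logic program can derive the preferences among its own rules. We ask when such dynamic preferences can be replaced by a fixed order on a possibly larger set of rules. We answer the question for finite propositional preference policies that are consistent on every three-valued input. The replacement is required to be modular: it must stay correct whatever rules are added to define the inputs and the conflicts among the ranked rules. Such a replacement exists if and only if certain sequences of derived preferences, called staircases, have bounded length. The longest staircase gives exactly the least height of the fixed order. In this sense Lex Posterior can be made static for three laws but not for four. Deciding whether a replacement exists is PSPACE-complete, and the smallest one can be exponentially large. For consistent priority preserving answer sets, in contrast, static preferences always suffice.

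## 1. Introduction: When are Dynamic Preferences Needed?

Which of two conflicting laws prevails often depends on the case, and may itself be in dispute. For this reason Brewka (1996) extended well-founded semantics so that preferences between rules are derived by the program. His argument for this feature is that it matches the way people reason. This leaves open whether a fixed order could do the same work.

There is an obvious way to try. Suppose rule 1 is preferred to rule 2 if $x$ holds, and rule 2 to rule 1 otherwise. We make a copy of each rule for each case, guard the copies by the corresponding conditions, and order them once and for all. Known results are encouraging. Under answer set semantics, Delgrande, Schaub and Tompits (2003) compile dynamic preferences into programs with no preferences at all.

Now consider the following rules $\Pi_0$:

$$1 \prec 2 \leftarrow x \qquad 2 \prec 3 \leftarrow y \qquad 3 \prec 4 \leftarrow \mathit{not}\ x \qquad 4 \prec 1 \leftarrow \mathit{not}\ y$$

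They never produce a cycle of preferences. But well-founded semantics must act on partial information. When $x$ is true and $y$ is undefined, the copy of rule 1 in use has to beat every copy of rule 2 that might still apply. This includes the copy used when $y$ is true and $x$ is undefined. That copy has to beat the copy of rule 3 used when $x$ is false, and so on, until we are back at the start. We have descended at every step and arrived where we began, as on the impossible staircase of Penrose and Penrose (1958).

We show that this obstacle stops every modular translation, whether or not it works by copying rules, and that it is the only obstacle. We call the part of a program that derives preferences a *policy*. A *static equivalent* is a program with a fixed order that can stand in for the policy and the rules it ranks, however the rest of the program defines the inputs and the conflicts. For finite propositional policies that are consistent on all three-valued inputs we prove the following.

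1. A static equivalent exists iff the staircases of the policy have bounded length. The least height of its order is the greatest length of a staircase.

2. Deciding whether a static equivalent exists is PSPACE-complete, even with three ranked rules. Some policies of size $O(n)$ for three rules need an order of height exactly $2^n-1$.

3. Small height does not imply small size. Some policies given by $O(n^2)$ strict rules have static equivalents of height 2, but none with fewer than $2^{n/2}$ rules.

The paper is organized as follows. Section 2 recalls the semantics and puts it in a convenient form. Section 3 proves the criterion, and Section 4 applies it to Lex Posterior. Section 5 gives the complexity and size results. Section 6 shows that the obstacle disappears for answer sets. Section 7 discusses related work.

## 2. Prioritized Well-Founded Semantics

All programs are finite and propositional. A rule has the form

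$$c \leftarrow a_1,\ldots,a_n,\mathit{not}\ b_1,\ldots,\mathit{not}\ b_m$$

where $c$, the $a_l$ and the $b_l$ are literals. It is *strict* if $m=0$, and it is *defeated* by a set of literals containing some $b_l$. Some rules carry names, and we identify a named rule with its name. The atom $r\prec r'$ says that $r$ is preferred to $r'$. Every program tacitly contains the instances of two schemata:

$$r\prec r'' \leftarrow r\prec r',\ r'\prec r'' \qquad\qquad \neg(r'\prec r)\leftarrow r\prec r'$$

We write $P_X$ for the rules of $P$ not defeated by $X$, and $Y+r$ for $Y\cup\{r\}$. The closure $Cl(Y)$ is the least set of literals closed under the rules $Y$ when weakly negated preconditions are ignored. $Cn(Y)$ is $Cl(Y)$ if this set is consistent, and the set $Lit$ of all literals otherwise. Literals are identified with facts.

**Definition 1** (Brewka, 1996) *Let*

$$Dom_{X,Y}(r)=\{r'\in P \mid r\prec r'\in X \text{ and } Cl(Y+r) \text{ defeats } r'\}.$$

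*Let $SAFE^{pr}_X(P)=\bigcup_i R_i$, where $R_0=\emptyset$ and $R_i$ consists of the rules $r$ not defeated by $Cl(P_X\setminus Dom_{X,R_{i-1}}(r))$. Then $WFS^{pr}(P)$ is the least fixpoint of the monotone operator $X\mapsto Cn(SAFE^{pr}_X(P))$.*

It is easier to accept one rule at a time, as Brewka's algorithm does.

**Definition 2** *For $Y\subseteq P$, $X=Cl(Y)$ and $r\in P$, put*

$$H(Y,r)=Cl(Y+r),\qquad \Delta(Y,r)=Dom_{X,Y}(r),\qquad K(Y,r)=Cl(P_X\setminus\Delta(Y,r)).$$

*The rule $r$ is acceptable at $Y$ if $K(Y,r)$ does not defeat it. $Y$ is closed if it contains every rule acceptable at $Y$.*

Thus $H$ is what would hold if $r$ were applied, $\Delta$ is the set of rules $r$ dominates, and $K$ is what would remain possible. We drop the arguments when they are clear.

Acceptability is monotone in $Y$. So there is a least closed set $Safe(P)$, the set of *safe* rules, and it is reached by adding acceptable rules in any order. Put $T(P)=Cl(Safe(P))$ and $U(P)=Cl(P_{T(P)})$. We call $P$ *consistent* if $T(P)$ is. In that case a literal is *true* if it is in $T(P)$, *false* if it is outside $U(P)$, and *undefined* otherwise.

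**Lemma 1** *Write $T=T(P)$ and $U=U(P)$.*

*(a) $WFS^{pr}(P)$ is $T$ if $P$ is consistent, and $Lit$ otherwise.*

*(b) If $r$ is acceptable at $Y\subseteq Safe(P)$, then $H(Y,r)\subseteq T$ and $U\subseteq K(Y,r)$.*

*(c) If $P$ is consistent, then $Safe(P)=P_U$ and $T\subseteq U$. In particular, $T$ defeats no safe rule.*

**Proof:** (a) Let $W=WFS^{pr}(P)$. Induction on $i$ gives $SAFE^{pr}_T(P)\subseteq Safe(P)$, so $W\subseteq T$ if $T$ is consistent. Conversely, $Y=SAFE^{pr}_W(P)$ equals $R_i$ for all large $i$ and satisfies $Cl(Y)\subseteq W$. Hence $Y$ is closed and $T\subseteq W$. If $T$ is inconsistent, this forces $W=Lit$.

(b) The rule $r$ is safe, so $H\subseteq T$. Every rule outside $P_{Cl(Y)}\setminus\Delta$ is defeated by $H$, hence by $T$.

(c) Part (b) gives $Safe(P)\subseteq P_U$. The converse holds because $K(Safe(P),r)\subseteq U$. For $T\subseteq U$ it suffices to show that $T$ defeats no safe rule.

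List the safe rules as $r_1,r_2,\ldots$, each acceptable at the set of its predecessors, and let $X_j=Cl(\{r_1,\ldots,r_j\})$. The preferences in $T$ form a strict partial order. Suppose some $X_j$ defeats some $r_i$. Choose $i+j$ minimal and, subject to this, $r_i$ maximal with respect to $\prec$. When $r_i$ was accepted, $K$ did not include $X_j$. So some $r_l$ with $l\le j$ is defeated by $X_{i-1}$, or is defeated by $X_i$ and satisfies $r_i\prec r_l$. Both cases contradict the choice. $\square$

## 3. Replacing Dynamic Preferences

A program considered in isolation can be replaced by the list of its conclusions. The question becomes meaningful when the replacement has to survive additions. We use a notion of the kind studied by Antoniou, Billington, Governatori and Maher (2001) and Maher (2012).

**Definition 3** *Let $V$ be a nonempty set of atoms other than preference atoms. A context for programs $P$ and $S$ is a prioritized program $Q$ that shares with them no names, and no atoms outside $V$. Literals over $V$ and over the atoms of $Q$ are public, and all others are private. $P$ and $S$ are equivalent over $V$ if, for every context $Q$, the sets $WFS^{pr}(P\cup Q)$ and $WFS^{pr}(S\cup Q)$ contain the same public literals.*

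*A program is static if, apart from the two schemata, preference atoms occur only as facts, and these facts generate a strict partial order. Its height is the largest $k$ for which there is a chain $r_0\prec\cdots\prec r_k$, or $0$ if there are no preferences.*

A context may have dynamic preferences among its own rules. In a union we keep the rules of the two programs distinct. Schema instances that mix their names never fire, and we ignore them.

Equivalent programs are consistent in the same contexts. They then also have the same *false* public literals. Indeed, adding an unnamed rule $w\leftarrow\mathit{not}\ l$ with fresh $w$ makes $w$ true iff $l$ is false, and changes nothing else.

Next we separate the rules that derive preferences from the rules being ranked.

**Definition 4** *Let $N$ be a nonempty set of names and $I$ a set of ordinary atoms, the inputs. A policy is a program $\Pi$ in which no rule has a name in $N$, and inputs occur only in rule bodies and without classical negation. With fresh atoms $ok_i$ and $ko_i$, let $P_\Pi$ consist of $\Pi$ and the rules*

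$$i:\ ok_i\leftarrow \mathit{not}\ ko_i\qquad (i\in N).$$

*A static equivalent of $\Pi$ is a static program equivalent to $P_\Pi$ over $I\cup\{ok_i,ko_i\mid i\in N\}$.*

A policy may use auxiliary atoms, defeasible rules, and preferences among its own rules. The rules $i$ are slots into which any rules can be put. To give $c\leftarrow a_1,\ldots,a_n,\mathit{not}\ b_1,\ldots,\mathit{not}\ b_m$ the name $i$, let the context contain

$$c\leftarrow a_1,\ldots,a_n,ok_i\qquad\text{and}\qquad ko_i\leftarrow b_l\quad(1\le l\le m).$$

Strict rules are always safe and never defeated. So this rewriting leaves the old literals in every closure unchanged, and a closure contains $ko_i$ iff it defeats the original rule. The conclusions are therefore the same. The context may also make the inputs depend on the outcome of conflicts.

A policy sees its inputs as true, false or undefined. To produce undefined atoms we use contexts of a special form. A *test* contains the unnamed rules $u\leftarrow\mathit{not}\ u'$ and $u'\leftarrow\mathit{not}\ u$, with $u,u'$ fresh. All its other rules are strict. They are either *certain* or *disputed*, and a disputed rule has the extra precondition $u$, which we do not write.

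The two rules for $u$ and $u'$ are never accepted. Hence disputed rules contribute to $K$, but not to $Cl(Y)$ or $H$. When working with a test we tacitly include its strict rules in $Y$.

**Definition 5** *A situation is a pair $s=(s^-,s^+)$ with $s^-\subseteq s^+\subseteq I$, giving the true and the non-false inputs. A situation $t$ refines $s$ if $s^-\subseteq t^-$ and $t^+\subseteq s^+$. Situations $s$ and $t$ are compatible if they have a common refinement, that is, if $s^-\subseteq t^+$ and $t^-\subseteq s^+$.*

*The test $E_s$ has the certain facts $s^-$, and the disputed facts $s^+$ and $ko_j$ for all $j\in N$. The policy $\Pi$ is always consistent if $\Pi\cup E_s$ is consistent for every $s$. For $i,j\in N$ we write $i\prec_s j$ if $i\prec j\in T(\Pi\cup E_s)$.*

**Definition 6** *A staircase of length $k$ is a sequence*

$$i_0\prec_{s_1}i_1\prec_{s_2}\cdots\prec_{s_k}i_k$$

*in which any two consecutive situations are compatible. Let $h(\Pi)\in\{0,1,\ldots,\infty\}$ be the supremum of the lengths of staircases.*

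Here is the main result.

**Proposition 1** *An always consistent policy $\Pi$ has a static equivalent iff $h(\Pi)$ is finite. In that case the least height of a static equivalent is $h(\Pi)$.*

For example, the policy $\{1\prec2\leftarrow x,\ \ 2\prec1\leftarrow\mathit{not}\ x\}$ has $h=1$, so reversing a preference is not in itself an obstacle. For $\Pi_0$, take the situations in which only "$x$ true", "$y$ true", "$x$ false" and "$y$ false" are known. They can be repeated forever, so $\Pi_0$ has no static equivalent. A policy consisting of the facts $0\prec1,\ldots,k-1\prec k$ has $h=k$, so static programs form a strict hierarchy by height.

The proof occupies the rest of the section. Fix an always consistent policy $\Pi$ and put $Safe_s=Safe(\Pi\cup E_s)\cap\Pi$.

Say that a test $E'$ *refines* a test $E$ if two conditions hold. First, every certain rule of $E$ is certain in $E'$. Second, every strict rule of $E'$ occurs in $E$, or its head is a fact of $E$, in either case as a certain or a disputed rule.

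**Lemma 2** *Let $E'$ refine $E$, and let $Y$ be a set of rules of a program $S$. A rule of $S$ acceptable at $Y$ in $S\cup E$ is acceptable at $Y$ in $S\cup E'$. Hence rules of $S$ that are safe under $E$ are safe under $E'$. In particular, ${\prec_s}\subseteq{\prec_t}$ if $t$ refines $s$.*

**Proof:** Passing to $E'$ can only enlarge $Cl(Y)$, $H$ and $\Delta$. The old set $K$ is closed under the remaining rules of $S$ and under the rules of $E'$, so $K$ can only shrink. $\square$

**Lemma 3** *Let $W=P_\Pi\cup Q$ for a context $Q$. For $Y\subseteq W$ put $s(Y)=(Cl(Y)\cap I,\ Cl(W_{Cl(Y)})\cap I)$.*

*(a) If $s(Y)$ is a situation, then a rule of $\Pi$ is acceptable at $Y$ in $W$ iff it is acceptable at $Y\cap\Pi$ in $\Pi\cup E_{s(Y)}$.*

*(b) If $W$ is consistent, then $Safe(W)\cap\Pi=Safe_s$ for $s=s(Safe(W))$.*

**Proof:** (a) Heads of $\Pi$ occur in no rule outside $\Pi$. So applying a rule of $\Pi$ adds no public literal, and any rule outside $\Pi$ that it dominates is already defeated. The inputs in $H$ and $K$ are therefore $s(Y)^-$ and $s(Y)^+$, and the private parts of all closures are the same in the two programs.

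(b) By Lemma 1(c), for every $Y\subseteq Safe(W)$ the pair $s(Y)$ is a situation, and $s$ refines it. By (a), Lemma 2 and induction, every rule of $\Pi$ accepted in $W$ lies in $Safe_s$. By (a) again, $Safe(W)\cap\Pi$ is closed in $\Pi\cup E_s$, so it includes $Safe_s$. $\square$

**The lower bound.** Let $S$ be any static equivalent of $\Pi$. We know nothing about its rules, so we use tests to find those that do the work of the rules in $N$. For $i\in N$ and $\emptyset\ne D\subseteq N\setminus\{i\}$, consider two modifications of $E_s$:

- (M1) Add the certain rules $ko_j\leftarrow ok_i$ for $j\in D$.
- (M2) Replace the disputed fact $ko_i$ by the disputed rules $ko_i\leftarrow ok_j$ for $j\in D$.

The *duel* $E_s(i,D)$ is the result of making both. All three modified tests refine $E_s$.

By Lemma 3(a), $P_\Pi$ is consistent under each of these tests and derives the preferences $\prec_s$. A rule $j$ is never acceptable while $ko_j$ is a disputed fact. Under (M2) alone, rule $i$ is not acceptable either, since applying it defeats no rule in $D$. This gives two observations, which transfer to $S$ by equivalence:

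- Under $E_s$, under (M1) alone and under (M2) alone, $ok_i$ and $ko_i$ are undefined.
- In the duel, $ok_i$ is true provided that $i\prec_s j$ for all $j\in D$.

Put $Y_s=Safe(S\cup E_s)\cap S$ and $X_s=T(S\cup E_s)$. Since $ok_i\notin X_s$, we have $Cl(Y_s)=X_s$ under all four tests.

**Definition 7** *Let $\emptyset\neq D\subseteq\{j\mid i\prec_s j\}$. A champion for $(s,i,D)$ is a rule of $S\setminus Y_s$ that is acceptable at $Y_s$ in the duel $E_s(i,D)$.*

**Lemma 4** *Every such triple has a champion. If $r$ is a champion and $H,\Delta,K$ are its sets at $Y_s$ in the duel, then*

*(a) $ok_i\in Cl((Y_s+r)\cup s^-)$,*

*(b) $K$ contains no $ok_j$ with $j\in D$,*

*(c) $\Delta\neq\emptyset$.*

**Proof:** In the duel $ok_i$ is true but not in $X_s$. So $Y_s$ is not closed there, and a champion exists.

We claim that no $r\in S\setminus Y_s$ is acceptable at $Y_s$ under just one of the modifications. Suppose $r$ is. The rules in $Y_s$ are safe by Lemma 2, so Lemma 1(b) applies.

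Under (M1) it gives $ok_i\notin H$, so the new rules add nothing to $H$. They add nothing to $K$ either, because their heads are disputed facts. Under (M2) the sets $H$ and $\Delta$ are as under $E_s$, and Lemma 1(b) gives $ko_i\in K$. In both cases $K$ is the same as under $E_s$. Then $r\in Y_s$, a contradiction.

Now let $r$ be a champion. If (a) or (c) fails, then $\Delta$ and $K$ are the same as under (M2) alone. If (b) fails, then $ko_i\in K$, and $K$ is the same as under (M1) alone. Each case contradicts the claim. $\square$

The next lemma compares champions found in different tests.

**Lemma 5** *Let $r$ be a champion for $(s,i,D)$ and $r'$ a champion for $(t,j,D')$. If $j\in D$ and $s,t$ are compatible, then $r\prec r'$ in $S$.*

**Proof:** Let $H,\Delta,K$ be the sets of $r$ in its duel, and let $s^*$ refine both $s$ and $t$.

The test $E_{s^*}(j,D')$ refines $E_t(j,D')$ and $E_s$. Under it the rules $Y_t+r'$ are safe and the literals $X_s$ are true. Lemma 1(c) gives $Y_t+r'\subseteq S_{X_s}$.

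The test $E_{s^*}(i,D)$ refines $E_s(i,D)$ and $E_t$. Under it the rules $Y_t$ are safe and the literals $H$ are true. So $H$ defeats no rule of $Y_t$, and $Y_t\cap\Delta=\emptyset$.

Suppose $r'\notin\Delta$. Since $t^-\subseteq s^+$, the set $K$ then includes $Cl((Y_t+r')\cup t^-)$. By Lemma 4(a) it contains $ok_j$, contrary to Lemma 4(b). Hence $r'\in\Delta$, and so $r\prec r'$. $\square$

Given a staircase of length $k\geq1$, choose a champion $r_l$ for each $(s_l,i_{l-1},\{i_l\})$. Lemma 5 gives $r_1\prec\cdots\prec r_k$, and Lemma 4(c) extends this chain by one more rule. Thus $S$ has height at least $k$. This proves the lower bound in Proposition 1.

**The upper bound.** Suppose $h(\Pi)$ is finite. We will rank copies of the rules by the staircases that start from them. This ranking also compares copies that the policy leaves unrelated, and the construction must make such comparisons harmless. For this purpose each rule gets a lowest copy, which another copy can remove only with explicit permission.

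The program $S_\Pi$ has three groups of rules, and all its new atoms are private.

1. For each $v\in I\cup\{ko_j\mid j\in N\}$, the unnamed rules
$$no_v\leftarrow\mathit{not}\ v\qquad\qquad yes_v\leftarrow\mathit{not}\ no_v$$

2. For each $j\in N$, the *base rule* $\beta_j$ and two strict rules:
$$\beta_j:\ e_j\leftarrow\mathit{not}\ d_j\qquad\qquad ok_j\leftarrow e_j\qquad\qquad d_j\leftarrow yes_{ko_j}$$

3. For each $\tau=(t,i,D)$ with $\emptyset\ne D\subseteq\{j\mid i\prec_t j\}$, the *trigger* $\tau$ for $i$ and its strict rules:
$$\tau:\ m_\tau\leftarrow G_t,\ \mathit{not}\ ko_i,\ \{\mathit{not}\ e_j\mid j\in D\}$$
$$ok_i\leftarrow m_\tau\qquad\qquad d_j\leftarrow m_\tau,\ ko_j\quad(j\in D)$$
The *guard* $G_t$ consists of $yes_x$ for $x\in t^-$ and $no_x$ for $x\in I\setminus t^+$.

Base rules have level 0. The level of $(t,i,D)$ is the greatest length of a staircase with $i_0=i$ and $s_1=t$. We add facts preferring each of these rules to all those of smaller level. Then $S_\Pi$ is static, has height at most $h(\Pi)$, and satisfies

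$$(t,i,D)\prec(t',j,D')\quad\text{whenever $j\in D$ and $t,t'$ are compatible.}\tag{1}$$

Fix a context $Q$. We describe both $P_\Pi\cup Q$ and $S_\Pi\cup Q$ in terms of their public parts. For $R\subseteq Q$ and $J\subseteq N$ let $C(R,J)=Cl(R\cup\{ok_j\mid j\in J\})$. Given $R\subseteq Q$ and $A\subseteq N$, put

$$X=C(R,A),\qquad B=\{j\mid ko_j\in X\},\qquad Z=C(Q_X,N\setminus B).$$

Call $(R,A)$ a *state* if $X$ is consistent, $X\subseteq Z$, and $A=\{j\mid ko_j\notin Z\}$. A state determines the situation $s=(X\cap I,Z\cap I)$ and the sets

$$D_i=\{j\mid i\prec_s j\text{ and }ko_j\in C(R,A+i)\}.$$

It is *final* if the following hold.

- (F1) $R$ contains every $q\in Q$ not defeated by $C(Q_X\setminus\Delta_q,N\setminus B)$. Here $\Delta_q$ consists of the $q'\in Q$ such that $q\prec q'\in X$ and $C(R+q,A)$ defeats $q'$.
- (F2) $A$ contains every $i$ with $ko_i\notin C(Q_X,N\setminus(B\cup D_i))$.

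The *lift* of a state to $P_\Pi\cup Q$ is $R\cup A\cup Safe_s$. Its lift to $S_\Pi\cup Q$ consists of

- $R$ and the strict rules of $S_\Pi$,
- the rules for $no_v$ with $v\notin Z$, and for $yes_v$ with $v\in X$,
- the base rules $\beta_j$ with $j\in A$,
- the triggers $(t,i,D)$ with $i\in A$ and $D\subseteq B$.

**Lemma 6** *Let $W$ be $P_\Pi\cup Q$ or $S_\Pi\cup Q$.*

*(a) If $Y$ is the lift of a state to $W$, then $Cl(Y)$ is consistent and has public part $X$. Moreover, $Y$ is closed iff the state is final.*

*(b) If $W$ is consistent, then $Safe(W)$ is the lift of a state.*

**Proof:** *Case 1: $W=P_\Pi\cup Q$.* The public part of $Cl(Y)$ is $X$. Its private part is that of $T(\Pi\cup E_s)$, which is consistent. The undefeated rules in $N$ are those outside $B$, so $s(Y)=s$. By Lemma 3(a), no further rule of $\Pi$ is acceptable. Conditions (F1) and (F2) say exactly that no further rule of $Q$ or $N$ is acceptable. This proves (a).

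For (b), take $R=Safe(W)\cap Q$ and $A=Safe(W)\cap N$. Then $X$ and $Z$ are the public parts of $T(W)$ and $U(W)$. Lemma 1(c) shows that $(R,A)$ is a state, and Lemma 3(b) shows that its lift is $Safe(W)$.

*Case 2: $W=S_\Pi\cup Q$.* For (a), let $X'=Cl(Y)$ and $Z'=Cl(W_{X'})$. The rules of $S_\Pi$ in $Y$ produce $ok_j$ exactly for $j\in A$. So $X'$ has public part $X$ and is consistent. It contains $d_j$ iff $j\in B$. Thus $X'$ defeats $\beta_j$ iff $j\in B$, and it defeats all triggers for such $j$.

It follows that $Z'$ has public part $Z$, and that

$$no_v\in Z'\iff v\notin X,\qquad yes_v\in Z'\iff v\in Z,$$
$$e_j\in Z'\iff j\notin B,\qquad d_j\in Z'\iff ko_j\in Z.$$

Hence the rules of $S_\Pi$ not defeated by $Z'$ are exactly those in $Y$.

For $q\in Q$, the public parts of $H$ and $K$ are $C(R+q,A)$ and $C(Q_X\setminus\Delta_q,N\setminus B)$. So (F1) again says that no further rule of $Q$ is acceptable.

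A rule of $S_\Pi$ outside $Y$ can be acceptable only if it dominates a rule not defeated by $X'$. It must then be a trigger $\tau=(t,i,D)$ whose guard lies in $X'$, which means that $s$ refines $t$.

Consider any trigger $\tau$ whose guard lies in $X'$. Its set $H$ has public part $C(R,A+i)$. Put $D^*=\{j\in D\mid ko_j\in H\}$. Since ${\prec_t}\subseteq{\prec_s}$, we have $D^*=D\cap D_i$. Every trigger in $Y$ has its third component inside $B$, so $d_j\in H$ iff $j\in B\cup D^*$. The base rules used in $K$ are therefore those with $j\notin B\cup D^*$.

No trigger $(t',j,D')$ with $j\in D^*$ contributes to $K$. For if its guard lies in $K\subseteq Z'$, then $t'$ is compatible with $s$ and hence with $t$. As $ko_j\in H$, property (1) shows that this trigger is dominated.

So $K$ has public part $C(Q_X,N\setminus(B\cup D^*))$, and it contains $e_j$ iff $j\notin B\cup D^*$. Since $D\cap B\subseteq D^*$, we obtain

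$$\tau\text{ is acceptable}\iff D\subseteq D_i\ \text{ and }\ ko_i\notin C(Q_X,N\setminus(B\cup D)).\tag{2}$$

If (F2) holds and $\tau$ is acceptable, then $i\in A$. This gives $D\subseteq D_i\subseteq B$, so $\tau\in Y$. If (F2) fails for $i$, then $ko_i\in Z$, so $D_i\ne\emptyset$. By (2) the trigger $(s,i,D_i)$ is acceptable, and it is not in $Y$. This proves (a).

For (b), write $T=T(W)$ and $U=U(W)$, and recall that $Safe(W)=W_U$. Then $no_v\in T$ iff $v\notin U$, and $no_v\in U$ iff $v\notin T$. So $yes_v$ has the same truth value as $v$, and $d_j$ has the same truth value as $ko_j$. Put

$$R=Safe(W)\cap Q,\qquad A=\{j\mid ko_j\notin U\},\qquad B'=\{j\mid ko_j\in T\}.$$

The rule $\beta_j$ is safe iff $j\in A$, and $e_j\in U$ iff $j\notin B'$. A trigger $(t,i,D)$ is safe iff $i\in A$ and $D\subseteq B'$, and it is defeated by $T$ if $i\in B'$. Thus $T$ has public part $X$, we have $B'=B$, and $U$ has public part $Z$. By Lemma 1(c), $(R,A)$ is a state, and its lift is $Safe(W)$. $\square$

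We can now finish the proof of Proposition 1. If neither $P_\Pi\cup Q$ nor $S_\Pi\cup Q$ is consistent, both yield $Lit$. Otherwise call a consistent one $W$ and the other $W'$. By Lemma 6, $Safe(W)$ is the lift of a final state, and the lift of this state to $W'$ is closed. So $W'$ is consistent, and its true public literals are true in $W$. Exchanging $W$ and $W'$ gives equality. Hence $S_\Pi$ is a static equivalent of $\Pi$. $\square$

## 4. A Legal Reasoning Example

Brewka represents Lex Posterior, the principle that newer laws prevail, by the rules

$$LP(i,j):\ i\prec j\leftarrow \textit{more-recent}(i,j),\ \mathit{not}\ \neg(i\prec j).$$

Let $LP_n$ be the policy consisting of these rules for distinct $i,j$ among $n$ laws. Its inputs are the atoms $\textit{more-recent}(i,j)$. Each of them may be established, absent or in dispute, independently of the others.

**Proposition 2** *$LP_n$ is always consistent. It has a static equivalent iff $n\le3$.*

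**Proof:** View $s^-$ and $s^+$ as directed graphs on the laws. No policy rule dominates another. The closure of all rules of $LP_n\cup E_s$ contains $\neg(i\prec j)$ iff $s^+$ has a path from $j$ to $i$. Let $Y$ consist of the strict rules and of the $LP(i,j)$ for which there is no such path. These rules are safe.

$Cl(Y)$ contains $i\prec j$ iff $s^-$ has a path from $i$ to $j$ none of whose edges lies on a cycle of $s^+$. In that case $s^+$ has no path from $j$ to $i$. So $Cl(Y)$ is consistent. It defeats only rules $LP(j,i)$ with $(j,i)\notin s^+$, and these contribute to no closure. Hence $Y$ is closed, and we have determined $\prec_s$.

Consider a staircase $i_0\prec_{s_1}i_1\prec_{s_2}i_2\prec_{s_3}i_3$. By compatibility, $s_2^+$ has paths from $i_0$ to $i_1$ and from $i_2$ to $i_3$. It has none from $i_2$ to $i_1$. So $\{i_0,i_1\}$ and $\{i_2,i_3\}$ are disjoint, and there are at least four laws. Thus $h(LP_n)\le2$ for $n\le3$.

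For $n\ge4$, number four of the laws modulo 4 and put

$$s_l^-=\{(l,l+1)\},\qquad s_l^+=\{(l-1,l),\ (l,l+1),\ (l+1,l+2)\}.$$

Each $s_l^+$ is acyclic, so $l\prec_{s_l}l+1$. Consecutive situations are compatible, so $h(LP_n)=\infty$. Now apply Proposition 1. $\square$

The ship mortgage case that Brewka discusses involves two laws. At that size Lex Posterior could still be replaced by a fixed order. From four laws on it cannot, however many auxiliary rules are used.

## 5. Complexity

The program $S_\Pi$ has size $2^{O(|I|+|N|)}$. We show that exponential size cannot be avoided in general, and that the criterion is hard to check.

**Proposition 3** *(a) Deciding whether an always consistent policy has a static equivalent is PSPACE-complete, even for $|N|=3$.*

*(b) For every $n\geq 1$ there is an always consistent policy of size $O(n)$ with $|N|=3$ whose static equivalents have least height $2^n-1$. Each of them therefore has at least $2^n$ named rules.*

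**Proof:** Form a graph on the pairs $(i,s)$, with an edge from $(i,s)$ to $(j,t)$ if $i\prec_s j$ and $s,t$ are compatible. Then $h(\Pi)=\infty$ iff this graph has a cycle. Edges can be tested in polynomial time, since $WFS^{pr}$ is polynomial. So a cycle can be guessed step by step in polynomial space, and membership in PSPACE follows from Savitch (1970).

For the lower bounds, let $G$ be a directed graph on $\{0,1\}^n$ that has no closed walk of length 3 and whose edge relation is given by a Boolean circuit. The policy $\Pi_G$ ranks the names $0,1,2$, taken modulo 3. Its inputs form three blocks of $n$ atoms. For each input $x$ it has the rules

$$x^1\leftarrow x\qquad x^0\leftarrow\mathit{not}\ x\qquad set_x\leftarrow x^0\qquad set_x\leftarrow x^1$$

For each $i$, strict rules evaluate a copy of the circuit on blocks $i$ and $i+1$, using atoms $g^0,g^1$ for each gate $g$. A last rule derives $i\prec i+1$ from output 1 together with all atoms $set_x$ of these two blocks.

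This rule fires in $s$ iff both blocks are two-valued and spell an edge of $G$. It cannot fire for all three $i$ at once, so $\Pi_G$ is always consistent.

We claim that $h(\Pi_G)$ is the supremum of the lengths of walks in $G$. A step $i\prec_s i+2$ comes from transitivity and can be split into two steps with the same situation. So we may assume that all steps have the form $i\prec_s i+1$. Each step then spells an edge. Consecutive situations are two-valued on the shared block and agree on it, so the edges form a walk.

Conversely, take a walk $w_0,\ldots,w_k$. Let $s_l$ put $w_{l-1}$ and $w_l$ into blocks $l-1$ and $l$, and leave the third block undefined. This gives a staircase of length $k$, and the claim follows.

For (b), let $G$ be the path $0\to1\to\cdots\to2^n-1$, which has a circuit of size $O(n)$.

For hardness in (a), take a deterministic polynomial space machine that always halts, together with an input. Encode configurations by $p\geq1$ bits, and let halting configurations repeat. The vertices of $G$ are pairs $(c,l)$ with $0\le l<2^p$. For $l<2^p-1$ there is an edge from $(c,l)$ to $(c',l+1)$, where $c'$ is the successor of $c$. If $c$ is accepting, there is an edge from $(c,2^p-1)$ to $(c_0,0)$, where $c_0$ is the initial configuration.

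Every closed walk passes through $(c_0,0)$ and has length divisible by $2^p$, so none has length 3. A closed walk exists iff the machine accepts. By Proposition 1, $\Pi_G$ has a static equivalent iff the machine rejects. $\square$

Three names are the fewest possible here. With two names, a staircase of length 2 would make the policy inconsistent in a common refinement of its situations.

So far every difficulty has come from undefined inputs. There is a second source of large size, which is present even when all inputs are plain facts: a static order must be transitive. Let $\Pi_n$, for $n\geq2$, consist of the following rules, where $1\le i,j,l\le n$ and the $x_{ij}$ are the inputs:

$$a_i\prec p_j\leftarrow x_{ij}\qquad\qquad a_i\prec z\qquad\qquad p_j\prec c_{jl}$$

All preferences it can derive lie in one order of height 2. It is therefore always consistent, and $h(\Pi_n)=2$.

**Proposition 4** *For $n\ge2$, every static equivalent of $\Pi_n$ has at least $2^{n/2}$ named rules.*

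**Proof:** Let $S$ be a static equivalent with $M$ named rules. We may assume $M<2^n-1$. Fix a situation $s$ with $s^-=s^+$.

For each $i$, let $F_i=\{z\}\cup\{p_j\mid x_{ij}\in s^-\}$, and choose a champion $\sigma_i$ for $(s,a_i,F_i)$. For each $j$, there are $2^n-1$ nonempty subsets of $\{c_{j1},\ldots,c_{jn}\}$. Champions are named, by Lemma 4(c). So some rule $\rho_j$ is a champion for both $(s,p_j,D)$ and $(s,p_j,D')$, where $D,D'$ are two such subsets with $D'\not\subseteq D$. We claim that

$$\sigma_i\prec\rho_j\text{ in }S\iff x_{ij}\in s^-.\tag{3}$$

The direction from right to left is Lemma 5. Suppose that $\sigma_i\prec\rho_j$ but $x_{ij}\notin s^-$, so that $p_j\notin F_i$. Let $E^*$ arise from $E_s$ by making both modifications for $(p_j,D)$ and both for $(a_i,F_i\cup D')$.

First consider $P_{\Pi_n}\cup E^*$, and pick $c\in D'\setminus D$. Rule $c$ is not defeated as long as $a_i$ has not been accepted, and $a_i\not\prec_s c$. So $ok_c$ and $ko_{a_i}$ lie in the set $K$ of $a_i$. Hence $a_i$ is never accepted, and $ok_{a_i}$ is not true.

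Now consider $S\cup E^*$. Let $H_\nu,\Delta_\nu,K_\nu$, for $\nu=1,2,3$, be the sets of $\rho_j$ in the duel $E_s(p_j,D)$, of $\rho_j$ in $E_s(p_j,D')$, and of $\sigma_i$ in $E_s(a_i,F_i)$, respectively. Since $E^*$ refines $E_s(p_j,D)$, the rules $Y=Y_s+\rho_j$ are safe. We examine $\sigma_i$ at $Y$.

- $Cl(Y)$ includes $H_1$, so it defeats all of $\Delta_1$.
- $H(Y,\sigma_i)$ includes $H_3$, so $\sigma_i$ dominates all of $\Delta_3$.
- $H(Y,\sigma_i)$ contains $ok_{a_i}$, hence every $ko_l$ with $l\in D'$, and so it includes $H_2$. Since $\sigma_i\prec\rho_j$, transitivity shows that $\sigma_i$ dominates all of $\Delta_2$.

Thus $K_1\cap K_2\cap K_3$ is closed under the remaining rules of $S$. It is also closed under the rules of $E^*$. It contains all their facts, the heads of the (M1) rules are among these facts, and by Lemma 4(b) no (M2) rule fires in it.

Hence $K(Y,\sigma_i)\subseteq K_3$, which does not defeat $\sigma_i$. So $\sigma_i$ is safe and $ok_{a_i}$ is true. This contradicts equivalence and proves (3).

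By (3), the $2n$ rules $\sigma_1,\ldots,\sigma_n,\rho_1,\ldots,\rho_n$ determine $s$. There are $2^{n^2}$ choices of $s$, so $M^{2n}\ge2^{n^2}$. $\square$

## 6. Relation to Answer Sets

A set $A$ is an answer set of $P$ if $A=Cn(P_A)$. A rule is *rebutted* in $A$ if $A$ contains its positive preconditions and defeats it. Brewka calls $A$ *priority preserving* if every rebutted rule $r$ is defeated by $Cl(P_A\setminus Dom_{A,P_A}(r))$. He shows that $WFS^{pr}(P)$ is contained in every such answer set.

An answer set leaves nothing undefined, and here copying the rules does work.

**Proposition 5** *For every program $P$ and every $V$ as in Definition 3 there is a static program $S$ such that, for every context $Q$, the consistent priority preserving answer sets of $P\cup Q$ and of $S\cup Q$ have the same public parts.*

**Proof:** Replace each atom $i\prec j$ of $P$ by a fresh ordinary atom $p_{ij}$, also in the schema instances. Add the unnamed rules $\bar p_{ij}\leftarrow\mathit{not}\ p_{ij}$. For each strict partial order $o$ on the names of $P$, add the unnamed rule

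$$g_o\leftarrow\{\mathit{not}\ \bar p_{ij}\mid(i,j)\in o\},\ \{\mathit{not}\ p_{ij}\mid(i,j)\notin o\}.$$

Replace each named rule $i$ by copies $(i,o)$ with the extra precondition $g_o$. Finally add the facts $(i,o)\prec(j,o)$ for $(i,j)\in o$. The result $S$ is static.

In a consistent answer set of either program, the atoms $i\prec j$ or $p_{ij}$ describe one strict partial order $o$. In $S$ the rule for $g_o$ is then undefeated, and the rules for all other $g_{o'}$ are defeated. So the copies for $o$ act as the original rules and all other copies are idle. This gives a bijection between the consistent answer sets that preserves public parts.

Unnamed rules satisfy the priority condition trivially, and idle copies are not rebutted. The rule for $g_o$ is never dominated. Hence, for each remaining rule, the closures and the non-idle dominated rules in the condition correspond under the renaming. So the bijection respects priority preservation. $\square$

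Thus $\Pi_0$ and $LP_4$ can be made static for priority preserving answer sets, but not for the well-founded semantics that approximates them.

## 7. Related Work and Conclusions

The semantics, the representation of Lex Posterior and the priority preserving answer sets are due to Brewka (1996). Definition 2 and Lemma 1(a) restate his algorithm. Prakken and Sartor (1997) develop a related argument-based semantics with both fixed and defeasible priorities. Schaub and Wang (2002) study well-founded semantics for a fixed order. We know of no earlier result that determines when derived preferences can be replaced by fixed ones in any of these semantics.

The closest positive result is the compilation of Delgrande et al. (2003), from whom we take the notion of a static program and the idea of controlling a rule through tags $ok$ and $ko$. Their translation concerns preferred answer sets and is applied to the whole program. Our results do not rule out translations that rewrite the context as well.

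The closest negative result is that of Antoniou et al. (2001), who show that the fixed superiority relation of defeasible logic can be eliminated, though not modularly. This compares fixed preferences with none. Its analogue here is the step from height 1 to height 0. Proposition 1 separates all heights, separates derived preferences from all of them, and locates each always consistent policy exactly.

Equivalence under additions goes back at least to strong equivalence (Lifschitz, Pearce, & Valverde, 2001). Maher (2012) uses it, with hidden auxiliary symbols, to compare defeasible logics. Two of our ingredients are standard: the use of graphs given by circuits in Proposition 3 (Papadimitriou & Yannakakis, 1986), and the final count in Proposition 4, which is the usual lower bound for universal graphs (Moon, 1965).

Our criterion treats the ranked rules as open to arbitrary conflicts. If the conflicts are fixed in advance, bounded staircases remain sufficient for a static replacement, but need not be necessary. We have also not determined the least *size* of a static equivalent, which by Proposition 4 is not governed by its height.

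Within this setting, the results say where the need for dynamic preferences comes from. Dependence on the case, and even reversal from one case to another, can be absorbed by a fixed order, sometimes at great cost. A fixed order fails exactly when the preferences derived in partly known cases can be chained, through compatible cases, into a cycle.
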